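\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The exact asymptotic complexity of incremental higher-order algorithms for uniformly convex finite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Full-batch higher-order majorization-minimization converges superlinearly when it uses $p$ derivatives and the objective is uniformly convex of degree $2\le q<p+1$. We determine how much faster a randomized algorithm can be if it evaluates these derivatives for one component at a time. Let the $N$ components be convex functions on $\R^n$ with Lipschitz $p$th derivatives, and let $m_1\ge\dots\ge m_n$ be the growth orders of their uniformly convex average at its minimizer. For a fixed problem and accuracy $\eps\to0$, the optimal number of oracle calls is $(c+o(1))\log\log(1/\eps)$ in the worst case over problems with these orders, where
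\[
c=\sum_{l=1}^{\min\{n,N\}}\frac1{\log(p+2-m_l)}+\mathbf 1_{\{m_n=2\}}\frac{(N-n)_+}{\log p}.
\]
One deterministic algorithm attains this constant without knowing the orders. Hence the optimal order of convergence per epoch tends to $p$ as $N/n\to\infty$, whereas the regularized tensor method has order $p/(q-1)$. The gain needs both adaptive sampling and convex components: without either one, the optimal order per epoch is $p+2-m_1$. If an arbitrary known convex regularizer is allowed, it is $p/(q-1)$. Only oracle calls are counted, and the lower-order terms depend on the problem.
\end{abstract}

\section{Introduction}
Minimizing an average of many functions is a basic task in statistics, machine learning and signal processing. When the number $N$ of terms is large, one uses incremental or stochastic algorithms, which evaluate a few terms per iteration and keep models of the others. If the models are built from derivatives up to order $p\ge2$, convergence can be superlinear. The number of evaluations needed for accuracy $\eps$ is then proportional to $\log\log(1/\eps)$. The factor in front measures the order of convergence: order $\vartheta$ per epoch of $N$ evaluations corresponds to the factor $N/\log\vartheta$. This paper computes the best possible factor.

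\medskip
\noindent\textbf{Related work}. Lupu and Necoara \cite{LupNec} introduced the stochastic higher-order majorization-minimization algorithm (SHOM), which refreshes the models of a uniformly sampled minibatch. For objectives that are uniformly convex of degree $q<p+1$, they prove a local linear rate for every batch size, and the superlinear order $(p+1)/q$ in the deterministic case. For $p=q=2$, see also the stochastic and cyclic Newton methods of \cite{KovRic,RodKro}. The best published order we know for general $q$ is $p/(q-1)$, obtained by Doikov and Nesterov \cite{DoiNes} for the full-batch tensor method. Welzel et al.\ \cite{Welzel} extend it to adaptive regularization and show that it is sharp for that method. None of these results lets small batches exceed the order per epoch of full batches.

Lower bounds of size $\log\log(1/\eps)$, without a sharp constant, are known for a single function \cite{ArjShaShi,BaiBul}. The higher-order lower bounds for finite sums in \cite{ArjSha,TseKov,Wu,Zhang} concern the global phase of the minimization. Maximal orders of iterations for a single equation are a classical topic \cite{BreWinWol,Traub,Woz}, and so is the recovery of fast convergence at a multiple root of a scalar equation \cite{Traub}.

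We use several known ideas. Appending equations in higher derivatives to regularize a singular zero is called deflation \cite{LeyVerZha}. Lemma \ref{lm:normal} is a truncated version of the normal form of Schulz \cite{Schulz}. Our hard functions use nested local perturbations, as in the theory of maximal orders, together with standard additive secret sharing. Hidden information is also spread over all components, by a different device, in the first-order lower bounds of \cite{Peng}.

\medskip
\noindent\textbf{Contributions}. Let the components have Lipschitz $p$th derivatives, and let the objective be uniformly convex of degree $2\le q<p+1$. In the absence of a regularizer, the objective has even growth orders $q\ge m_1\ge\dots\ge m_n\ge2$ at its minimizer, the model case being $\sum_l x_l^{m_l}$. Our main result (Theorems \ref{th:upper} and \ref{th:lower}) is that, for convex components, the optimal factor in front of $\log\log(1/\eps)$ is
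\begin{equation}\label{eq:c}
c_N(\m)=\sum_{l=1}^{\min\{n,N\}}\frac1{\log(p+2-m_l)}+\mathbf 1_{\{m_n=2\}}\frac{(N-n)_+}{\log p}.
\end{equation}
The lower bound holds for all randomized algorithms, and the upper bound is attained by a deterministic, globally convergent one. We also find the optimal factor when the assumptions are changed (Theorems \ref{th:needed} and \ref{th:composite}):
\begin{center}
\begin{tabular}{|l|l|l|c|}
\hline
Components & Regularizer & Choice of indices & Optimal factor\\
\hline
convex & none & adaptive & $c_N(\m)$\\
convex & none & independent of the data & $N/\log(p+2-m_1)$\\
possibly nonconvex & none & adaptive & $N/\log(p+2-m_1)$\\
convex & any known convex & adaptive & $N/\log(p/(q-1))$\\
\hline
\end{tabular}
\end{center}

Formula \eqref{eq:c} says that each flat direction is paid for by one component, rather than by all $N$. Thus the worst-case order per epoch tends to $p$ as $N/n\to\infty$, exactly as for strongly convex problems. For example, take $p=q=4$, $n=2$ and $N=100$. The orders in \cite{LupNec} and \cite{DoiNes} are $5/4$ and $4/3$. No full-batch, cyclic or uniformly sampled method can guarantee more than $2$, while the optimal order is $4^{100/101}\approx3.95$. Moreover, if the Hessian vanishes at the solution and $N\ge n$, then \eqref{eq:c} does not depend on $N$.

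The main difficulty is the upper bound. It rests on a Lipschitz error bound at a degenerate minimizer that uses higher derivatives of at most $n$ components, each of which may be completely flat in some directions. All results concern a fixed problem as $\eps\to0$. We count oracle calls and do not bound the arithmetic work.

\medskip
\noindent\textbf{Content}. Section 2 fixes notation and defines the growth orders. Section 3 describes the problem, the oracle model and the algorithm. Section 4 analyzes the algorithm, and Section 5 proves the lower bounds.

\section{Notations and generalities}
Throughout, $p\ge2$ is an integer and $q\in[2,p+1)$ is real. Norms are Euclidean, logarithms are natural, and $\ell(\eps)=\log\log(1/\eps)$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $T_p^\phi(\cdot;x)$ for the Taylor polynomial of $\phi$ of degree $p$ at $x$. If $D^p\phi$ is Lipschitz with constant $L_p$, then
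\begin{equation}\label{eq:taylor}
\|D^j\phi(y)-D^jT_p^\phi(y;x)\|\le\frac{L_p}{(p+1-j)!}\|y-x\|^{p+1-j},\qquad j=0,\dots,p.
\end{equation}
A convex function $f$ is \emph{uniformly convex} of degree $q$ with constant $\sigma_q>0$ if
\begin{equation}\label{eq:uc}
f(y)\ge f(x)+\langle g,y-x\rangle+\frac{\sigma_q}{q}\|y-x\|^q\qquad\forall x,y,\quad\forall g\in\partial f(x).
\end{equation}
In one variable, \eqref{eq:uc} holds if $\int_If''\ge\sigma_q|I|^{q-1}$ for every interval $I$. A separable sum of such functions is again uniformly convex of degree $q$.

Now fix a point $x^*$ and a convex function $\phi$ with Lipschitz $p$th derivative. Put $\phi_0(u)=\phi(x^*+u)-\phi(x^*)-\langle\nabla\phi(x^*),u\rangle\ge0$. For $j=1,\dots,p$, define
\[
V_j(\phi)=\{v:\ \phi_0(tv)=o(|t|^j)\text{ as }t\to0\}=\{v:\ D^\nu\phi(x^*)[v]^\nu=0\text{ for }2\le\nu\le j\}.
\]
These sets are subspaces, because $2\phi_0(t(v+v'))\le\phi_0(2tv)+\phi_0(2tv')$. We have $V_1=\R^n$ and $V_2=\ker\nabla^2\phi(x^*)$. Since $\phi_0\ge0$, we also have $V_{j+1}=V_j$ for even $j<p$.

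\begin{definition}\label{def:orders}
For an even $d\in[2,p]$, the \emph{orders of $\phi$ truncated at $d$} form the vector $\m^d(\phi)=(m_1,\dots,m_n)$, where
\[
m_l=2+2\,\#\{j\in\{2,4,\dots,d-2\}:\ \dim V_j(\phi)\ge l\}.
\]
An orthonormal basis is \emph{adapted} if $V_j(\phi)=\spn\{e_l:m_l>j\}$ for all $j<d$. The \emph{weight} of a monomial $u^\alpha$ is $\sum_l\alpha_l/m_l$. The vector $\m^d(\phi)$ is the same for all $d$ with $V_d(\phi)=\{0\}$, and its entries are then called the \emph{orders} of $\phi$.
\end{definition}

Adapted bases exist, and $d\ge m_1\ge\dots\ge m_n\ge2$. If $\phi$ is uniformly convex of degree $q$, then $V_{\bar q}(\phi)=\{0\}$ for $\bar q=2\lfloor q/2\rfloor$. Indeed, $v\in V_{\bar q}$ gives $\phi_0(tv)=O(|t|^{\min\{\bar q+2,\,p+1\}})=o(|t|^q)$, so $v=0$ by \eqref{eq:uc}. Hence such a function has orders $m_l\le\bar q$, and $m_n=2$ exactly when $\nabla^2\phi(x^*)\ne0$.

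\begin{lemma}[cf.\ \cite{Schulz}]\label{lm:normal}
Let $T$ be the Taylor polynomial of $\phi_0$ of degree $d$ at $0$, written in a basis adapted to $\m^d(\phi)$. Then $T$ has no monomial of weight less than $1$. If $P$ is the part of $T$ of weight $1$, then every sublevel set of $P$ has a bounded projection on $V_d(\phi)^\perp$.
\end{lemma}

\begin{proof}
Let $\Lambda_tu=(t^{1/m_l}u_l)_l$ for $t>0$. Since $e_l\in V_{m_l-1}$, we have $\phi_0(se_l)=O(|s|^{m_l})$. Therefore, for fixed $u$ and $t\to0$,
\[
0\le\phi_0(\Lambda_tu)\le\frac1n\sum_{l=1}^n\phi_0(nt^{1/m_l}u_le_l)=O(t).
\]
Also $(\phi_0-T)(\Lambda_tu)=o(\|\Lambda_tu\|^d)=o(t)$. Thus $T(\Lambda_tu)=O(t)$ for every $u$, which proves the first claim.

It follows that $P(u)=\lim_{t\to0}\phi_0(\Lambda_tu)/t$ is convex and nonnegative. Its zero set $Z$ is convex and contains $0$. A polynomial that vanishes on a segment vanishes on the whole line, so $Z$ is a subspace. Since $Z$ is invariant under $\Lambda_t$, it is the sum of its intersections with the eigenspaces $E_m=\spn\{e_l:m_l=m\}$. For $u\in E_m\subseteq V_{m-1}$ we have $P(u)=D^m\phi(x^*)[u]^m/m!$, so $Z\cap E_m=V_m\cap E_m$. This intersection is $\{0\}$ for $m<d$ and $V_d$ for $m=d$. Hence $Z=V_d$.

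A finite convex function that is constant on a subspace is invariant under translations by that subspace. On $Z^\perp$ the convex function $P$ has a unique minimizer, and hence bounded sublevel sets.
\end{proof}

\section{Incremental higher-order algorithms}
We consider the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^n}f(x)=\frac1N\sum_{i=1}^Nf_i(x),
\end{equation}
where every $D^pf_i$ is Lipschitz with constant $L_p$ and $f$ satisfies \eqref{eq:uc}. From now on $x^*$ is the minimizer of $f$. For even integers $q\ge m_1\ge\dots\ge m_n\ge2$, let $\mathcal F_N(\m)$ be the class of problems \eqref{eq:pb} in which all $f_i$ are convex and $f$ has orders $\m$ at $x^*$.

\begin{definition}
An \emph{incremental algorithm} is given $q$, $\sigma_q$, $L_p$ and a random seed. At its $k$th \emph{call} it chooses an index $i_k$ and a point $x_k$, measurably in the seed and the earlier answers, and receives $T_p^{f_{i_k}}(\cdot;x_k)$. Let $K(\eps)=\inf\{k:\|x_k-x^*\|\le\eps\}$. The \emph{cost} of a run is
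\[
\limsup_{\eps\to0}K(\eps)/\ell(\eps).
\]
The \emph{optimal cost} of a class is the least $c$ such that some algorithm has cost at most $c$, almost surely, on every problem of the class. The corresponding \emph{order per epoch} is $e^{N/c}$.
\end{definition}

Measuring accuracy by $f(x_k)-f(x^*)$ gives the same cost, because near $x^*$ this gap lies between multiples of $\|x_k-x^*\|^q$ and $\|x_k-x^*\|$. A minibatch of size $\tau$ counts as $\tau$ calls, so SHOM with Taylor surrogates is an incremental algorithm. Its full-batch step from a point $z$ is
\begin{equation}\label{eq:shom}
\bar z\in\argmin_y\ \frac1N\sum_{i=1}^NT_p^{f_i}(y;z)+\frac{pL_p}{(p+1)!}\|y-z\|^{p+1}.
\end{equation}
To go faster we use the fact that, if an average of convex functions is flat in some direction, then so is every term. A single term may therefore help to locate $x^*$.

\begin{example}
Let $f_1(x)=(x-a)^4+x$ and $f_2(x)=(x-a)^4-x$. The solution $x^*=a$ minimizes neither component and is a triple zero of $f'$. However, it is a simple zero of $f_1'''$. \qed
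\end{example}

In several variables, the role of the third derivative is played by the following residual. For a vector $\m$ of even integers in $[2,p]$ and $C^p$ functions $g$ and $\phi$, put
\[
\Pi_\m[g]=\Big(\partial^\alpha g(0):\ |\alpha|\ge2,\ \sum_l\alpha_l/m_l<1\Big),\qquad
\mathcal R_\m(\phi,y)=\min_{O\text{ orthogonal}}\big\|\Pi_\m[\phi(y+O\,\cdot)]\big\|.
\]
An empty list has norm zero. If $\m=\m^d(\phi)$, the residual involves only derivatives of order at most $d-1$, and $\mathcal R_\m(\phi,x^*)=0$ by Lemma \ref{lm:normal}.

\begin{definition}\label{def:adm}
A \emph{level vector} consists of even integers $d_1,\dots,d_N\in[0,p]$. Its active set is $A=\{i:d_i>0\}$. Its \emph{price} is $\sum_{i\in A}1/\log\theta_i$, where $\theta_i=p+2-d_i\ge2$. It is \emph{admissible} if
\begin{itemize}
\item[(A1)] $\bigcap_{i\in A}V_{d_i}(f_i)=\{0\}$, and
\item[(A2)] either $|A|=N$, or $\dim V_2(f_i)=n$ for all $i\in A$.
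\end{itemize}
With $\m_i=\m^{d_i}(f_i)$, its \emph{merit function} is
\begin{equation}\label{eq:merit}
\Psi(y)=\mathbf 1_{\{|A|=N\}}\Big\|\frac1N\sum_{i=1}^N\nabla f_i(y)\Big\|+\sum_{i\in A}\mathcal R_{\m_i}(f_i,y).
\end{equation}
\end{definition}

Given points $x^i$ for $i\in A$, we write $\widehat\Psi$ for \eqref{eq:merit} with the same vectors $\m_i$ and with each $f_i$ replaced by $T_p^{f_i}(\cdot;x^i)$.

The algorithm does not know the subspaces $V_j(f_i)$, so it estimates what it needs. Let $E_{i,j}(z,v)=\sum_{\nu=2}^j|D^\nu f_i(z)[v]^\nu|$. The \emph{tests at $z$ with tolerance $1/s$} are as follows.
\begin{itemize}
\item The number $\dim V_j(f_i)$ is estimated by the largest dimension of a subspace on whose unit sphere $E_{i,j}(z,\cdot)\le1/s$. These estimates are used in (A2) and in Definition \ref{def:orders}.
\item Condition (A1) is accepted if $\sum_{i\in A}E_{i,d_i}(z,v)>1/s$ for every unit vector $v$.
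\end{itemize}
We can now state the Deflated Higher-Order Method (DHOM).

\begin{center}
\framebox{\parbox{14cm}{
\begin{center}\textbf{DHOM algorithm}\end{center}
Given $z_1\in\R^n$, for $s\ge1$ do:
\begin{enumerate}
\item Call all components at $z_s$ and compute the step $\bar z_s$ of \eqref{eq:shom}.
\item Using the tests at $z_s$ with tolerance $1/s$, choose an admissible level vector of least price. If there is none, set $y=z_s$ and go to step 4.
\item Set $x^i=z_s$ and $k_i=1$ for $i\in A$. Repeat:
\begin{enumerate}
\item compute a minimizer $y$ of $\widehat\Psi$ over the ball $\|y-z_s\|\le1/s$;
\item let $\kappa=\min_{i\in A}k_i\log\theta_i$, and go to step 4 if $\kappa>s$;
\item for each $i$ attaining this minimum, call $f_i$ at $y$, set $x^i=y$ and increase $k_i$ by one.
\end{enumerate}
\item Call all components at $y$ and at $\bar z_s$. Let $z_{s+1}$ be the one of these two points with the smaller value of $f$.
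\end{enumerate}
}}
\end{center}

Like SHOM, the method stores one Taylor model per component. It differs in refreshing the models at unequal frequencies and in extracting the next point from the merit function. Its auxiliary problems are semialgebraic, so ties can be broken by a fixed measurable rule. They are nonconvex in general, but they require no oracle calls.

\section{Convergence analysis}
In this section the problem belongs to $\mathcal F_N(\m)$ for some $\m$, and constants may depend on the problem.

\subsection{An error bound at degenerate minimizers}
The next lemma is the key step. It identifies the directions in the kernel of the Hessian that the residual can fail to detect to first order. We must rule out that a displacement of the point is compensated by a rotation of the basis.

\begin{lemma}\label{lm:rigid}
Let $\phi$ be convex with Lipschitz $p$th derivative, and let $d\in[2,p]$ be even. Suppose that $y_k\to x^*$, $y_k\ne x^*$, and
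\[
\frac{y_k-x^*}{\|y_k-x^*\|}\to v\in V_2(\phi),\qquad\mathcal R_{\m^d(\phi)}(\phi,y_k)=o(\|y_k-x^*\|).
\]
Then $v\in V_d(\phi)$.
\end{lemma}

\begin{proof}
The residual is unaffected by affine terms and by orthogonal changes of coordinates. So we assume that $x^*=0$, that $\phi=\phi_0$, and that the basis is adapted. Write $(m_l)=\m^d(\phi)$ and $\Pi=\Pi_{\m^d(\phi)}$. Group the coordinates into blocks according to the value of $m_l$.

Let $O_k$ attain the minimum in the residual at $y_k$. Passing to a subsequence, $O_k\to O$ and $\Pi[\phi(O\,\cdot)]=0$. For $j<d$, every monomial of degree at most $j$ in the variables $\{u_l:m_l>j\}$ has weight less than $1$. Hence $OV_j\subseteq V_j$ for all $j<d$, which means that $O$ is block upper triangular. For large $k$, block LU factorization therefore gives
\[
O_k=(I+Q_k)U_k,\qquad Q_k\to0,\quad U_k\to O,
\]
with $Q_k$ strictly block lower triangular and $U_k$ block upper triangular.

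A block upper triangular substitution replaces each variable by a combination of variables of equal or larger weight, and it preserves degrees. Thus $\Pi[g(U_k^{-1}\cdot)]$ is a linear function of $\Pi[g]$, with norm bounded in $k$. Taking $g=\phi(y_k+O_k\,\cdot)$ yields
\[
H(y_k,Q_k)=o(\|y_k\|),\qquad\text{where }H(y,Q)=\Pi[\phi(y+(I+Q)\,\cdot)].
\]
The map $H$ involves derivatives of order at most $d-1$, so it is $C^1$. Also $H(0,0)=0$. Along a further subsequence,
\[
\frac{(y_k,Q_k)}{\|y_k\|+\|Q_k\|}\to(\beta v,Q)\ne(0,0),\qquad\beta\ge0.
\]
The derivative of $H$ at $(0,0)$ vanishes in this direction. With $T$ and $P$ as in Lemma \ref{lm:normal}, this reads
\[
\Pi[XT]=0,\qquad\text{where }(XT)(u)=\langle\nabla T(u),\beta v+Qu\rangle.
\]
The polynomial $XT$ has no constant term. Its linear term is $\beta\langle\nabla^2\phi(0)v,u\rangle$, which is zero because $v\in V_2$. Hence $XT$ has no monomial of weight less than $1$.

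Every term of the nonzero operator $X$ lowers weights. A term $\partial_l$ lowers them by $1/m_l\ge1/d$. A term $u_l\partial_{l'}$ occurs only if $m_{l'}<m_l$, and lowers them by $1/m_{l'}-1/m_l>0$. Let $\gamma>0$ be the largest decrease that occurs, and let $X_\gamma$ be the sum of the corresponding terms. All monomials of $T$ have weight at least $1$, so the part of $XT$ of weight $1-\gamma$ is $X_\gamma P$. Consequently $X_\gamma P=0$.

The vector field of $X_\gamma$ has the form $b+Q'u$, with $Q'$ strictly block lower triangular and hence nilpotent. Its integral curves are polynomial in time, and $P$ is constant along them. By Lemma \ref{lm:normal}, their projections on $V_d^\perp$ are bounded, and therefore constant. Thus $b+Q'u\in V_d$ for every $u$.

The range of $Q'$ lies in $\spn\{e_l:m_l<d\}$, which is orthogonal to $V_d$. So $Q'=0$ and $0\ne b\in V_d$. This forces $\gamma=1/d$. Since every $\partial_l$ lowers weights by at least $1/d$, the maximality of $\gamma$ shows that $b$ is the whole constant part $\beta v$ of $X$. Hence $\beta>0$ and $v\in V_d$.
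\end{proof}

\begin{lemma}\label{lm:eb}
For every admissible level vector, $\Psi(x^*)=0$ and $\|y-x^*\|\le C\Psi(y)$ for all $y$ near $x^*$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lm:normal} and $\nabla f(x^*)=0$. If the second fails, there are points $y_k\to x^*$ with $\Psi(y_k)=o(\|y_k-x^*\|)$ whose directions from $x^*$ converge to a unit vector $v$. If $|A|=N$, the gradient term gives $\nabla^2f(x^*)v=0$. All the Hessians $\nabla^2f_i(x^*)$ are positive semidefinite, so $v\in V_2(f_i)$ for every $i$. If $|A|<N$, the same inclusion holds for $i\in A$ by (A2). Lemma \ref{lm:rigid} now gives $v\in V_{d_i}(f_i)$ for all $i\in A$, contradicting (A1).
\end{proof}

\subsection{Superlinear convergence of DHOM}
We first show that few components need a high level.

\begin{lemma}\label{lm:price}
Every problem in $\mathcal F_N(\m)$ has an admissible level vector of price at most $c_N(\m)$.
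\end{lemma}

\begin{proof}
Since the functions $(f_i)_0$ are nonnegative, $V_j(f)=\bigcap_iV_j(f_i)$. Starting from $Y_n=\R^n$, we choose indices $i(n),\dots,i(1)$ and set $Y_{l-1}=Y_l\cap V_{m_l}(f_{i(l)})$, in such a way that $\dim Y_l\le l$ for all $l$. If $\dim Y_l<l$, any index $i(l)$ will do. If $\dim Y_l=l$, we use
\[
\dim V_{m_l}(f)=\#\{l':m_{l'}>m_l\}<l
\]
to find $i(l)$ with $Y_l\not\subseteq V_{m_l}(f_{i(l)})$.

For a chosen index $i$, put $d_i=\max\{m_l:i(l)=i\}$. For the other indices, put $d_i=2$ if $m_n=2$ and $d_i=0$ otherwise. Condition (A1) holds because $Y_0=\{0\}$. Condition (A2) holds because $m_n>2$ implies $V_2(f_i)=\R^n$ for all $i$.

If $r\le\min\{n,N\}$ distinct indices were chosen, they contribute at most $\sum_{l\le r}1/\log(p+2-m_l)$ to the price. When $m_n>2$, this is the whole price. When $m_n=2$, each other index contributes $1/\log p$, while \eqref{eq:c} consists of the $r$ terms above and $N-r$ further terms, each at least $1/\log p$.
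\end{proof}

\begin{theorem}\label{th:upper}
On every problem in $\mathcal F_N(\m)$ and from every starting point, DHOM satisfies $z_s\to x^*$ and
\[
K(\eps)\le c_N(\m)\,\ell(\eps)+O\big(\sqrt{\ell(\eps)}\big)\qquad\text{as }\eps\to0.
\]
The implied constant depends on the problem, including $N$, and on the starting point.
\end{theorem}

\begin{proof}
\emph{Global convergence.} By \eqref{eq:taylor} and \eqref{eq:shom},
\[
f(z_{s+1})\le f(\bar z_s)\le f(y)+\frac{L_p}{p!}\|y-z_s\|^{p+1}\qquad\forall y.
\]
Let $\delta_s=f(z_s)-f(x^*)$ and take $y=z_s+\alpha(x^*-z_s)$ with $\alpha\in[0,1]$. Using \eqref{eq:uc}, we get
\[
\delta_{s+1}\le(1-\alpha)\delta_s+C\alpha^{p+1}\delta_s^{(p+1)/q}.
\]
The choice $\alpha=0$ shows that $\delta_s\le\delta_1$. A small fixed $\alpha$ then gives geometric decay. In particular, $\|z_s-x^*\|=o(1/s)$.

\emph{The tests are eventually correct.} Each of the finitely many tests compares $1/s$ with a quantity
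\[
\min_{\dim Y=r}\ \max_{v\in Y,\ \|v\|=1}E_{i,j}(z_s,v)\qquad\text{or}\qquad\min_{\|v\|=1}\sum_{i\in A}E_{i,d_i}(z_s,v).
\]
These quantities are locally Lipschitz in $z_s$, so they differ by $o(1/s)$ from their values at $x^*$. By compactness, those values vanish exactly when $\dim V_j(f_i)\ge r$, respectively when (A1) fails. Hence all tests are correct for large $s$. By Lemma \ref{lm:price}, the chosen level vector then has price at most $c_N(\m)$. From now on $s$ is large. There are finitely many level vectors, so the constants below do not depend on $s$.

\emph{One inner step.} The ball in step 3 contains $x^*$ and all the points $x^i$. The function $\Psi$ uses derivatives of $f_i$ of order at most $d_i-1$. So \eqref{eq:taylor} gives, for $x$ in the ball,
\[
|\Psi(x)-\widehat\Psi(x)|\le C\sum_{i\in A}\|x-x^i\|^{\theta_i}.
\]
We apply this at $y$ and at $x^*$, and use $\widehat\Psi(y)\le\widehat\Psi(x^*)$, Lemma \ref{lm:eb} and $\theta_i\ge2$:
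\[
\|y-x^*\|\le C\sum_{i\in A}\|x^i-x^*\|^{\theta_i}+C\|y-x^*\|^2.
\]
Since $\|y-x^*\|\le2/s$, the last term can be absorbed. Thus $\|y-x^*\|\le C_0\max_{i\in A}\|x^i-x^*\|^{\theta_i}$ for some $C_0\ge1$. Put $\lambda(x)=-\log(C_0\|x-x^*\|)$, with $\lambda(x^*)=+\infty$. Using $\theta_i\ge2$ again,
\begin{equation}\label{eq:lam}
\lambda(y)\ge\min_{i\in A}\theta_i\lambda(x^i).
\end{equation}

\emph{One outer iteration.} We have $\lambda(z_s)>0$, and we claim that $\lambda(x^i)\ge\theta_i^{k_i-1}\lambda(z_s)$ throughout step 3. This is true initially. If it holds, then \eqref{eq:lam} gives $\lambda(y)\ge e^\kappa\lambda(z_s)$. Every refreshed index has $\theta_i^{k_i}=e^\kappa$, so the claim survives step 3(c). The last point of the loop therefore satisfies $\lambda(y)\ge e^s\lambda(z_s)$.

From $f(z_{s+1})\le f(y)$ and \eqref{eq:uc} we get $\|z_{s+1}-x^*\|^q\le C\|y-x^*\|^2$. Hence $\lambda(z_{s+1})\ge e^s\lambda(z_s)/q$ for large $s$, and
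\[
\log\lambda(z_s)\ge s^2/2-O(s).
\]

\emph{Counting the calls.} In step 3, component $i\in A$ is called $\lfloor s/\log\theta_i\rfloor$ times. So iteration $s$ uses at most $c_N(\m)s+3N$ calls, and $z_s$ is queried within the first $c_N(\m)s^2/2+O(s)$ calls. We have $\|z_s-x^*\|\le\eps$ for some $s\le\sqrt{2\ell(\eps)}+O(1)$, which completes the proof.
\end{proof}

\begin{remark}
Suppose that calls must come in minibatches of $\tau$ components at a common point. Step 3(c) is executed at most $ps$ times in iteration $s$, because there are at most $p/2$ positive levels and $\log\theta_i\ge\log2$. Padding incomplete batches therefore raises the cost by at most $p\tau$. This does not affect the limiting order per epoch when $\tau=o(N)$. \qed
\end{remark}

\section{Lower complexity bounds}
All our hard problems are built from functions of one variable whose minimizer is revealed in stages. The information about each stage is divided among $r$ components, in such a way that any $r-1$ of them say almost nothing about it.

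\subsection{Hiding a point in several components}

\begin{definition}\label{def:nested}
Let $W\ge4$ be an integer, let $\vartheta>1$, and let $\rho_j\in(0,1]$ satisfy $\log(1/\rho_j)=O(\vartheta^j)$. A \emph{nested family with exponent $\vartheta$} assigns to every sequence $(a_j)_{j\ge1}$, $a_j\in\{1,\dots,W^j\}$, a point $t^*$, compact intervals $B_j$ depending only on $a_1,\dots,a_{j-1}$, and smooth functions $\Delta_j$ depending only on $a_1,\dots,a_j$, such that:
\begin{itemize}
\item[(N1)] the $W^j$ intervals $B_{j+1}$ obtained by varying $a_j$ are disjoint subsets of $B_j$;
\item[(N2)] $[t^*-\rho_j/3,\,t^*+\rho_j/3]\subseteq B_j$;
\item[(N3)] $\Delta_j$ vanishes outside $B_j$, and $|\Delta_j^{(\nu)}|\le W^{-3j}\rho_j^{p+1-\nu}$ for $\nu=0,\dots,p+1$.
\end{itemize}
\end{definition}

Fix $r\ge1$. Draw each $a_j$ uniformly, and draw $\xi_{j,1},\dots,\xi_{j,r}$ uniformly from the cube $[0,W^j]^{W^j}$, all independently. Put $\xi_{j,r+1}=\xi_{j,1}$. Let $\Delta_{j,b}$ denote $\Delta_j$ with $a_j$ replaced by $b$, and let $e_b$ be the $b$th unit vector. For $i=1,\dots,r$ define
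\begin{equation}\label{eq:shares}
\zeta_{j,i}=e_{a_j}+\xi_{j,i}-\xi_{j,i+1},\qquad\eta_i=\sum_{j\ge1}\sum_{b=1}^{W^j}\zeta_{j,i}(b)\,\Delta_{j,b}.
\end{equation}
Since $\|\zeta_{j,i}\|_1\le2W^{2j}$, the series converges in $C^{p+1}$, and
\begin{equation}\label{eq:eta}
\frac1r\sum_{i=1}^r\eta_i=\sum_{j\ge1}\Delta_j,\qquad|\eta_i^{(\nu)}|\le\sum_{j\ge1}2W^{-j}\le1\quad(\nu=0,\dots,p+1).
\end{equation}

\begin{lemma}\label{lm:hide}
Consider an algorithm whose seed is independent of the variables $a_j$ and $\xi_{j,i}$. At step $k$ it chooses a point $t_k\in\R$ and at most one index $i$, for which it receives $T_p^{\eta_i}(\cdot;t_k)$. Let $J_k$ be the largest number of disjoint time intervals within the first $k$ steps in each of which all $r$ indices are used. Then, almost surely, for all large $k$,
\begin{equation}\label{eq:hide}
\min_{k'\le k}|t_{k'}-t^*|>\exp\big(-k^C\vartheta^{J_k}\big),
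\end{equation}
where $C$ depends only on the nested family.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the first step whose point lies in $B_j$, so that $\pi_j\le\pi_{j+1}$. Let $\mathcal E(k,j,i)$ be the event that $\pi_{j+1}\le k$ and index $i$ is not used during $[\pi_j,\pi_{j+1})$. We claim that
\begin{equation}\label{eq:event}
\mathbb P(\mathcal E(k,j,i))\le(k+r^2)W^{-j}.
\end{equation}
By cyclic symmetry we may take $i=r$. Consider a second run with the same seed, in which the stages after $j$ are deleted from all the sums \eqref{eq:shares}, and stage $j$ is also deleted from $\eta_r$. On $\mathcal E(k,j,r)$, all points before step $\pi_{j+1}$ lie outside $B_{j+1}$, and those used with index $r$ lie outside $B_j$. By (N3), the two runs then receive the same answers before that step. So one of the first $k$ points of the second run lies in $B_{j+1}$.

Condition on the seed and on the stages before $j$. The second run depends only on $\zeta_{j,1},\dots,\zeta_{j,r-1}$. These are the consecutive differences of the vectors $\xi_h'=\xi_{j,h}-he_{a_j}$, $h=1,\dots,r$. Given $a_j$, the law of $(\xi_h')_h$ is within total variation distance $\sum_hh/W^j\le r^2W^{-j}$ of the uniform law on the product of the cubes. If $(\xi_h')_h$ had that law independently of $a_j$, the $k$ points would meet $B_{j+1}$ with probability at most $kW^{-j}$, by (N1). This proves \eqref{eq:event}.

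Let $j_0=\lceil3\log_2k\rceil$. The sum of \eqref{eq:event} over all $i$ and all $j\ge j_0$ is $O(k^{-2})$. By the Borel--Cantelli lemma, almost surely none of these events occurs for large $k$. Then $\pi_{j_0+J_k+1}>k$, since otherwise the $J_k+1$ intervals $[\pi_j,\pi_{j+1})$, $j_0\le j\le j_0+J_k$, would each use all indices. Now \eqref{eq:hide} follows from (N2) and $\log(1/\rho_j)=O(\vartheta^j)$.
\end{proof}

\subsection{Smooth finite sums}
Let $\omega(t)=(|t|-1)_+^{p+1}$. This convex function has a Lipschitz $p$th derivative, and it serves only to provide growth at infinity.

\begin{lemma}\label{lm:family}
For every even $d\in[2,q]$ there is a nested family with exponent $\vartheta=p+2-d$ with the following property. For every sequence $(a_j)$, the function
\[
F(t)=t^d+\omega(t)+\sum_{j\ge1}\Delta_j(t)
\]
is minimized at $t^*$, has order $d$ there, and is uniformly convex of degree $q$ with a constant depending only on $p$ and $q$.
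\end{lemma}

\begin{proof}
Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Take $W$ large in terms of $p$. Set $\rho_1=1$, $b_1=0$ and
\[
\rho_{j+1}=W^{-5j}\rho_j^\vartheta,\qquad b_{j+1}=b_j+3a_j\rho_{j+1},\qquad B_j=[b_j-\rho_j,\,b_j+\rho_j],
\]
\[
\Delta_j(t)=\chi\Big(\frac{t-b_j}{\rho_j}\Big)\big[(t-b_{j+1})^d-(t-b_j)^d\big],\qquad t^*=\lim_jb_j.
\]
The recursion $\log(1/\rho_{j+1})=\vartheta\log(1/\rho_j)+O(j)$ gives $\log(1/\rho_j)=O(\vartheta^j)$. We have $0<b_{j+1}-b_j\le3W^{-4j}\rho_j^\vartheta$. Hence $B_{j+1}$, and with it $t^*$, lies within $\rho_j/4$ of $b_j$. The candidates for $B_{j+1}$ have centers $3\rho_{j+1}$ apart, so (N1) and (N2) hold. The Leibniz rule gives
\[
|\Delta_j^{(\nu)}|\le C(b_{j+1}-b_j)\rho_j^{d-1-\nu}\le CW^{-4j}\rho_j^{p+1-\nu},
\]
which implies (N3).

Let $F_0=F-\omega$. Near $b_j$, the partial sum $t^d+\sum_{h<j}\Delta_h$ equals $(t-b_j)^d$. Passing to the limit in $C^1$ gives $F_0'(t^*)=0$. For $t\ne t^*$, let $j$ be the first index with $|t-b_j|>\rho_j/2$. The earlier cutoffs equal $1$ at $t$ and the later ones vanish, so
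\[
F_0''(t)=d(d-1)(t-b_j)^{d-2}+\Delta_j''(t),\qquad|\Delta_j''(t)|\le W^{-3}\rho_j^{p-1}\le(t-b_j)^{d-2}.
\]
Moreover, $\frac12|t-b_j|\le|t-t^*|\le\frac32|t-b_j|$. Thus $F_0''(t)$ lies between two positive multiples of $(t-t^*)^{d-2}$. Since $\omega$ vanishes near $t^*$, this point minimizes $F$, and $F$ has order $d$ there.

Finally, $F''(t)\ge c|t-t^*|^{q-2}$ for all $t$. For $|t|\le2$ this follows from $d\le q$. For $|t|\ge2$ it follows from $\omega''(t)\ge c|t|^{p-1}$ and $q<p+1$. Integration over intervals gives uniform convexity.
\end{proof}

We assemble these functions as follows. Let $G_1,\dots,G_n$ be disjoint, possibly empty, sets of component indices, and start from $f_i=0$ for all $i$.
\begin{itemize}
\item If $G_l=\emptyset$, add $x_l^{m_l}+\omega(x_l)$ to every component.
\item Otherwise, take an independent copy $(\eta_{l,i})_{i\in G_l}$ of \eqref{eq:shares}, with $r=|G_l|$ and with the family of Lemma \ref{lm:family} for $d=m_l$. For each $i\in G_l$, add to $f_i$ the function
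\begin{equation}\label{eq:block}
\frac N{|G_l|}\big[x_l^{m_l}+\omega(x_l)+\eta_{l,i}(x_l)\big].
\end{equation}
\end{itemize}
By \eqref{eq:eta} and Lemma \ref{lm:family}, this is a problem \eqref{eq:pb} with orders $\m$ and with nonrandom constants $L_p$ and $\sigma_q$. The function \eqref{eq:block} is convex if $|G_l|=1$, by Lemma \ref{lm:family}. It is also convex if $m_l=2$, because $|\eta_{l,i}''|\le1$.

Lemma \ref{lm:hide} applies to each coordinate $l$ with $G_l\ne\emptyset$. We take $t_k$ to be the $l$th coordinate of the $k$th query point, and regard the data of the other coordinates as part of the seed. By Fubini's theorem, for any given algorithm we can fix one realization of the problem on which \eqref{eq:hide} holds almost surely for all these coordinates.

\begin{theorem}\label{th:lower}
For every vector $\m$ of even integers $q\ge m_1\ge\dots\ge m_n\ge2$ and every incremental algorithm, there is a problem in $\mathcal F_N(\m)$ on which, almost surely,
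\[
K(\eps)\ge c_N(\m)\,\ell(\eps)-O(\log\ell(\eps))\qquad\text{as }\eps\to0.
\]
Consequently, the optimal cost of $\mathcal F_N(\m)$ is $c_N(\m)$.
\end{theorem}

\begin{proof}
Take $G_l=\{l\}$ for $l\le\min\{n,N\}$ and $G_l=\emptyset$ for the other $l$. If $N>n$ and $m_n=2$, enlarge $G_n$ to $\{n,\dots,N\}$. All components are convex, and
\[
\sum_{l=1}^n\frac{|G_l|}{\log(p+2-m_l)}=c_N(\m).
\]
By \eqref{eq:hide}, no query point equals $x^*$, so $k=K(\eps)\to\infty$ as $\eps\to0$. We may assume that $k$ is finite. For each $l$ with $G_l\ne\emptyset$, \eqref{eq:hide} gives
\[
\ell(\eps)<J_{k,l}\log(p+2-m_l)+C\log k,
\]
where $J_{k,l}$ is the number $J_k$ for coordinate $l$. At least $|G_l|J_{k,l}$ of the first $k$ calls use indices in $G_l$. The sets $G_l$ are disjoint, so $k\ge c_N(\m)\ell(\eps)-O(\log k)$. This implies the stated bound, and Theorem \ref{th:upper} matches it.
\end{proof}

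Since DHOM does not depend on $\m$, maximizing \eqref{eq:c} over $\m$ gives the answer in terms of $q$ alone.

\begin{corollary}
Let $\theta=p+2-2\lfloor q/2\rfloor$. The class of all problems \eqref{eq:pb} with convex components has optimal cost $N/\log\theta$ if $N\le n$, and
\[
\frac{n-1}{\log\theta}+\max\Big\{\frac1{\log\theta},\ \frac{N-n+1}{\log p}\Big\}\qquad\text{if }N>n.
\]
In particular, its optimal order per epoch tends to $p$ as $N/n\to\infty$.
\end{corollary}

SHOM samples without looking at the data, and its convex analysis in \cite{LupNec} requires convexity only of the average. Each of these two features removes the gain. Call an algorithm \emph{oblivious} if its indices $i_k$ depend only on its seed. This covers full batches, cyclic orders, random reshuffling and uniform minibatches.

\begin{theorem}\label{th:needed}
The optimal cost equals $N/\log(p+2-m_1)$ in each of the following cases:
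\begin{itemize}
\item[(i)] on $\mathcal F_N(\m)$, if only oblivious algorithms are allowed;
\item[(ii)] for all incremental algorithms, on the problems \eqref{eq:pb} with orders $\m$ and possibly nonconvex components.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\vartheta=p+2-m_1$. For the upper bound, run DHOM on $f$ regarded as a single component, and simulate each of its calls by calling $f_1,\dots,f_N$ in turn. This algorithm is oblivious and has cost at most $Nc_1(\m)=N/\log\vartheta$.

For (i), note that for every $k$ some index is used at most $k/N$ times in the first $k$ calls. So there is a fixed index $i$ that, with probability at least $1/N$, has this property for infinitely many $k$. Take $G_1=\{i\}$ and all other $G_l$ empty. For those $k$, once they are large, \eqref{eq:hide} gives $K(\eps_k)>k$ with $\eps_k=\exp(-k^C\vartheta^{k/N})$. Hence the cost is at least $N/\log\vartheta$ with positive probability. The probability is one if every index almost surely has asymptotic frequency $1/N$.

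For (ii), take $G_1=\{1,\dots,N\}$ and all other $G_l$ empty. Then $J_k\le k/N$ for every algorithm and every $k$, and the same choice of $\eps_k$ applies.
\end{proof}

\begin{remark}
Independent uniform sampling of one index per call loses more when $N$ is large. Take $\m=(2,\dots,2)$ and $G_1=\{1,\dots,N\}$, so that the components are convex. By the coupon collector formula and the law of large numbers, $k/J_k\to N\sum_{i=1}^N1/i$ almost surely. Thus no algorithm with this sampling can guarantee a cost below $N\log N/\log p$. \qed
\end{remark}

\subsection{Composite finite sums}
The framework of \cite{LupNec} also covers objectives
\begin{equation}\label{eq:comp}
f=\frac1N\sum_{i=1}^N\phi_i+\psi.
\end{equation}
Here the $\phi_i$ are convex, have Lipschitz $p$th derivatives and are accessed through the oracle. The regularizer $\psi:\R^n\to\R$ is an arbitrary convex function known to the algorithm, and $f$ satisfies \eqref{eq:uc}. In this generality the full-batch method cannot be improved. The reason is that $\psi$ may be flat on a Cantor set, so flatness no longer locates the solution.

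\begin{theorem}\label{th:composite}
For all $n$ and $N$, the class of problems \eqref{eq:comp} has optimal cost $N/\log(p/(q-1))$. It is attained by SHOM with full batches and Taylor surrogates.
\end{theorem}

\begin{proof}
Let $\vartheta=p/(q-1)$. The iteration \eqref{eq:shom}, applied to the $\phi_i$ with $\psi$ added to the model, is the method of Doikov and Nesterov. By Theorems 1 and 4 of \cite{DoiNes}, its iterates converge to $x^*$ and satisfy $f(z_{k+1})-f(x^*)\le C(f(z_k)-f(x^*))^\vartheta$. This gives the upper bound.

For the lower bound it suffices to take $n=1$, since further coordinates can be handled by adding $\sum_{l\ge2}|x_l|^q$ to $\psi$. Let $\mathcal C\subset[0,1]$ be the middle-thirds Cantor set. Put $\delta(t)=(t-a)(b-t)/(b-a)$ on each bounded gap $(a,b)$ of $\mathcal C$, and $\delta(t)=\dist(t,\mathcal C)$ elsewhere. Then $\frac12\dist(t,\mathcal C)\le\delta(t)\le\dist(t,\mathcal C)$. Define $\phi$ and $\psi$, with zero value and slope at $0$, by
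\[
\phi''=\delta^{p-1},\qquad\psi''=\delta^{q-2}\quad(\psi''=1\text{ if }q=2).
\]
On the gaps, the $\nu$th derivative of $\delta^{p-1}$ is uniformly $O(\dist(t,\mathcal C)^{p-1-\nu})$ for $\nu\le p-1$. Hence $\phi$ has a Lipschitz $p$th derivative. Every interval $I$ contains an open subinterval of length at least $|I|/27$ that misses $\mathcal C$. So $\int_I\psi''\ge c|I|^{q-1}$, and $\psi$ is uniformly convex of degree $q$. With $U=\phi+\psi$, we have $U''\le2\psi''$ on $[0,1]$, and therefore
\begin{equation}\label{eq:holder}
|U'(t)-U'(t')|\le2|t-t'|^{q-1}\qquad\forall t,t'\in\mathcal C.
\end{equation}

Take $W$ large, $\rho_1=1$ and $b_1=0$. Let $\rho_{j+1}$ be the largest power of $1/3$ not exceeding $W^{-6j}\rho_j^\vartheta$, so that $\log(1/\rho_j)=O(\vartheta^j)$. Among the intervals of length $\rho_{j+1}$ in the construction of $\mathcal C$ that lie in $[b_j,b_j+\rho_j]$, let $[b_{j+1},b_{j+1}+\rho_{j+1}]$ be the $a_j$th from the left. The first $2^h$ of these intervals lie within $3^h\rho_{j+1}$ of $b_j$. With $h=\lceil\log_2W^j\rceil$, this gives $0\le b_{j+1}-b_j\le3W^{2j}\rho_{j+1}$.

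Let $\chi$ be smooth, equal to $1$ on $[-\frac16,\frac76]$ and zero outside $[-\frac13,\frac43]$. Put
\[
B_j=b_j+\rho_j[-\tfrac13,\tfrac43],\qquad\Delta_j(t)=-\big(U'(b_{j+1})-U'(b_j)\big)(t-b_j)\,\chi\Big(\frac{t-b_j}{\rho_j}\Big),\qquad t^*=\lim_jb_j.
\]
Distinct construction intervals of length $\rho_j$ are at least $\rho_j$ apart, which gives (N1). Condition (N2) holds because $t^*\in[b_j,b_j+\rho_j]$. By \eqref{eq:holder}, $|U'(b_{j+1})-U'(b_j)|\le6W^{-4j}\rho_j^p$, and (N3) follows for large $W$.

Now take \eqref{eq:shares} with $r=N$ and set $\phi_i=\phi+\eta_i$. The function $\Delta_{j,b}''$ can be nonzero only where the cutoff is not constant, and there $\delta\ge\rho_j/12$. Hence
\[
|\eta_i''|\le\sum_{j\ge1}2W^{-j}(12\delta)^{p-1}\le\phi''
\]
for large $W$. So every $\phi_i$ is convex, and $f$ is uniformly convex of degree $q$. All cutoffs equal $1$ near $t^*$, so
\[
f'(t^*)=U'(t^*)-\sum_{j\ge1}\big(U'(b_{j+1})-U'(b_j)\big)=U'(0)=0.
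\]
Thus $x^*=t^*$. Since $J_k\le k/N$, Lemma \ref{lm:hide} and Fubini's theorem give, for every algorithm, a problem on which its cost is almost surely at least $N/\log\vartheta$.
\end{proof}

\section{Conclusions}
We have found the exact asymptotic oracle complexity of minimizing a finite sum of convex functions with Lipschitz $p$th derivatives, when the sum is uniformly convex of degree $q<p+1$. The answer is an explicit function of the growth orders at the solution. It shows that the local guarantees of higher-order majorization-minimization can be raised to an order per epoch close to $p$ when $N\gg n$, by refreshing a few well-chosen models more often than the others. Oblivious sampling, nonconvex components and arbitrary regularizers each remove this advantage over full batches, and we have determined the optimal order in all three cases. We have not shown that \eqref{eq:c} can be attained with a remainder that is uniform over the problem class, or with arithmetic work polynomial in the dimension.

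\end{document}
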